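# Understanding When Importance Weights Survive Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting is the classical remedy for distribution shift, but gradient descent erases the weights once an overparameterized linear model fits its training set. Zhai, Dan, Kolter and Ravikumar proved this for a broad class of generalized reweighting (GRW) algorithms, and remarked that the optimizer only needs to be first-order. We determine how much of their conclusion holds for AMSGrad, a standard variant of Adam, keeping the linear model, the logistic loss and unregularized training to convergence. If samples are memorized through private features, the limit minimizes an importance-weighted loss in which every weight is correct up to a factor of two. It therefore satisfies an oracle inequality on the test distribution. If samples are memorized through faint Gaussian features, every GRW algorithm has at most a logarithmic effect, and we construct an example that attains this bound with its leading constant. In both cases, ordinary class-balanced weights can bring the worst-group error from one to nearly zero.

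## 1 Introduction

A classifier trained by empirical risk minimization (ERM) can be accurate on average and still fail on a small group. Importance weighting (IW) addresses this by making the weighted training distribution match the test distribution (Shimodaira, 2000). For models that can fit every sample, however, Byrd & Lipton (2019) observed that the effect of the weights fades during training.

Theory supports this observation. Under the logistic loss, gradient descent (GD) reaches the max-margin direction whatever the weights are (Soudry et al., 2018; Xu et al., 2021). Zhai et al. (2023) extended the equivalence with ERM to changing weights, regression and wide networks. They concluded that one must either abandon reweighting or change the loss. Existing guarantees for interpolating classifiers do change the loss or the logits (Kini et al., 2021; Wang et al., 2022).

The theorems of Zhai et al. concern GD, but their Section 4.1 and Appendix A.4 present the argument as applying to first-order methods in general. We ask how far it extends to an optimizer that remembers the size of past gradients.

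**Main contributions.** We study AMSGrad (Reddi et al., 2018) and prove three results.

1. With private features, it restores importance weighting at zero training loss, for arbitrary shared features and labels (Theorem 3 and Corollary 4).
2. With dense Gaussian features, no GRW algorithm changes the relative cost of memorization by more than a logarithmic factor (Theorem 5).
3. Static weights attain this factor, including its leading constant (Theorem 6).

One task displays all three results. The negative class is $\kappa$ times larger than the positive class, and $r\le\kappa$ negative samples per positive sample look positive. The table gives the threshold on $r$ up to which the positive class is classified correctly at test time. Section 5 gives the exact conditions.

| Training method | Private features | Gaussian features |
|---|---|---|
| GD, any GRW with weights bounded below | $1$ | $1$ |
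| AMSGrad, ERM | at most $2$ | $O(1)$ |
| AMSGrad, class-balanced IW | at least $\kappa/2$ | $(\frac12+o(1))\ln\kappa$ |

Thus reweighting can improve on ERM with the standard loss. How much it improves depends on the optimizer and on the features used for memorization.

## 2 Preliminaries

We train $f(x)=\langle\theta,x\rangle$ from $\theta^{(0)}=0$ on samples $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$. Write $x_i=(s_i,z_i)$ and $\theta=(w,v)$. The *shared features* $s_i\in[-1,1]^k$ carry the information about the label and need not be separable. The *nuisance features* $z_i$ allow memorization. We consider two kinds, each with a strength $\nu>0$.

- **Private features.** Here $z_i=\sigma e_i$ with $\sigma=\nu$. Every training or test point has its own coordinate, like a word that appears in one document.
- **Gaussian features.** Here the $z_i\sim\mathcal N(0,\sigma^2I_D)$ are independent, with $\sigma=\nu/D$ and $D\to\infty$. Test points receive fresh draws.

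In both cases $\|z_i\|_1$ is of order $\nu$, and the inputs are almost surely linearly independent.

Our example is a *screening task* with three types of samples.

| Type | Meaning | $y$ | $s$ | Count |
|---|---|---|---|---|
| $A$ | healthy, no symptom | $-1$ | $(1,0)$ | $n_A$ |
| $B$ | healthy, symptom | $-1$ | $(0,1)$ | $n_B$ |
| $C$ | ill, symptom | $+1$ | $(0,1)$ | $n_C$ |

All counts are positive. Put
$$\kappa=\frac{n_A+n_B}{n_C},\qquad r=\frac{n_B}{n_C},\qquad \delta=\frac r\kappa .$$
The groups are the two classes, and a fraction $\delta$ of negative test points have type $B$. The worst-group error of $\operatorname{sign}\langle w,s\rangle$ is $\delta$ if $w_1<0<w_2$, and it is $1$ if $w_2<0$.

## 3 Generalized Reweighting with AMSGrad

At step $t$, a GRW algorithm chooses a probability vector $q^{(t)}$ and computes the gradient $\nabla^{(t)}$ of $\sum_iq_i^{(t)}\ell(f(x_i),y_i)$. It is *static* if the weights do not depend on $t$. ERM uses $q_i=1/n$, and class-balanced IW spreads weight $1/2$ evenly over each class. We use the weaker of the two conditions that Zhai et al. place on the weights.

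**Assumption 1.** $\liminf_t q_i^{(t)}>0$ for every $i$.

Fix $\beta,\beta_2\in[0,1)$ and $\epsilon\ge0$. For $0\le l\le t$, let $\omega_{tl}\propto\beta_2^{t-l}$, normalized so that $\sum_l\omega_{tl}=1$. AMSGrad with a bias-corrected second moment is
$$
H_j^{(t)}=\epsilon+\max_{t'\le t}\Big(\sum_{l\le t'}\omega_{t'l}(\nabla_j^{(l)})^2\Big)^{1/2},\qquad
\theta_j^{(t+1)}=\theta_j^{(t)}-\eta_t\frac{\bar\nabla_j^{(t)}}{H_j^{(t)}} .
$$
Here $\bar\nabla^{(t)}=\beta\bar\nabla^{(t-1)}+(1-\beta)\nabla^{(t)}$, $\bar\nabla^{(-1)}=0$, and $0/0=0$. The learning rates $\eta_t$ are nonincreasing with a positive limit, which also covers bias correction of the momentum. GD is the case $H^{(t)}_j\equiv1$.

We write $\rho=\epsilon/\sigma$ for the stability constant measured in units of a nuisance entry.

## 4 Theoretical Results for Regression

Two samples already show that zero training risk does not force a first-order method to the ERM solution.

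**Proposition 1.** *Take the squared loss, $x_1=(1,1,0)$, $x_2=(1,0,1)$ and $y=(1,-1)$. Use positive static weights with $\Delta=q_1-q_2>0$. Run AMSGrad with $\beta=\epsilon=0$ and constant $\eta\le\Delta/(1+\Delta)$. Both this run and ERM converge to interpolators. Their first coordinates are $\Delta/(1+\Delta)$ and $0$, respectively.*

The reason is that a coordinate used only by sample $i$ has both its gradient and its normalizer proportional to $q_i$. A larger weight increases the sample's influence on shared coordinates without speeding up its memorization. Under GD it increases both, and the two effects cancel in the limit.

## 5 Theoretical Results for Classification

From now on $\ell(\hat y,y)=\log(1+e^{-y\hat y})$. All proofs are in Appendix B.

### 5.1 Linear Models

**Theorem 2.** *Suppose the inputs are linearly independent and Assumption 1 holds. Under GD or AMSGrad, the training loss tends to zero and $H^{(t)}$ has a finite limit $H$. The direction of $\theta^{(t)}$ converges to that of a solution $\hat\theta$ of*
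$$\min_\theta\ \sum_jH_j\theta_j^2\quad\text{subject to}\quad y_i\langle\theta,x_i\rangle\ge1\ \text{ for all } i.$$

This is the analogue of a theorem of Qian & Qian (2019) for AdaGrad. It allows changing weights, momentum and any size of learning rate. The main task is to determine what the trajectory-dependent vector $H$ retains of the weights.

Write $\hat\theta=(\hat w,\hat v)$, and let $\xi_i=y_i\langle v,z_i\rangle$ be the memorized part of the $i$-th margin. Minimizing over $v$ for fixed $\xi$ shows that $(\hat w,\hat\xi)$ solves
$$
\min_{w,\xi}\ \xi^\top G^{-1}\xi+\sum_{j\le k}H_jw_j^2\quad\text{subject to}\quad y_i\langle w,s_i\rangle+\xi_i\ge1, \tag{1}
$$
where $G_{ii'}=y_iy_{i'}\sum_jz_{ij}z_{i'j}/H_{k+j}$. The matrix $G^{-1}$ gives the cost of memorization.

### 5.2 Linear Models, with Private Features

Let $\phi(m)=(1-m)_+^2$ be the squared hinge loss.

**Theorem 3.** *Consider any training set with private features.*

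*(i) Under GD and Assumption 1, $\hat w$ minimizes $\sum_i\phi(y_i\langle w,s_i\rangle)+\nu^2\|w\|_2^2$.*

*(ii) Under AMSGrad with positive static weights, there are $h_i\in[\frac12,1]$ such that $\hat w$ minimizes*
$$\sum_i(h_iq_i+\rho)\,\phi(y_i\langle w,s_i\rangle)+\nu\sum_{j\le k}H_jw_j^2,\qquad\text{where } 0\le H_j\le1+\epsilon .$$

For $\epsilon=0$, every weight survives up to a factor of two, however unequal the weights are. This gives a guarantee under any shift with a positive, bounded density ratio.

**Corollary 4.** *Let $(s_i,y_i)$ be i.i.d. from $P$, and suppose $\pi=dP_{\rm test}/dP$ takes values in $(0,\Gamma]$. Use private features with $\nu\le1$, weights $q_i\propto\pi(s_i,y_i)$, and AMSGrad with $\epsilon=0$. For every fixed $u\in\mathbb R^k$, with probability at least $1-p$,*
$$
\operatorname{err}_{P_{\rm test}}(\hat\theta)\le2\,\mathbb E_{P_{\rm test}}\phi(y\langle u,s\rangle)+2\nu\|u\|_2^2+O\Big(\Gamma(1+\|u\|_1)^2\sqrt{\tfrac{k+\ln(1/p)}n}\Big).
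$$

On the screening task with $\epsilon=0$, Theorem 3 gives the first column of our table. In particular, suppose $2<r<\kappa/2$. ERM with either optimizer has worst-group error $1$, as does every GRW with GD under Assumption 1. Class-balanced IW with AMSGrad has worst-group error $\delta=r/\kappa$.

### 5.3 Linear Models, with Gaussian Features

A Gaussian coordinate is used by every sample, so its normalizer mixes all the weights. The next theorem limits what any weighting can achieve. Define
$$\Lambda(\chi)=L+1300(L+1)^{2/3},\qquad L=\ln(1+\chi),$$
so that $\Lambda(\chi)=(1+o(1))\ln\chi$ as $\chi\to\infty$.

**Theorem 5.** *Fix the shared features, the labels, $\nu,\rho>0$ and $b\in(0,1]$. Almost surely, for all large $D$, the following holds for AMSGrad with every GRW that satisfies Assumption 1 and $\sup_t\|q^{(t)}\|_2\le b$. The condition number of $G$ is at most $\Lambda(b/\rho)$, and for every $u$,*
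$$\sum_i\phi(y_i\langle\hat w,s_i\rangle)\le\Lambda(b/\rho)\sum_i\phi(y_i\langle u,s_i\rangle)+\frac{4\nu}\rho\|u\|_2^2 .$$
*On the screening task, the worst-group error tends to $1$ as $D\to\infty$ if $\nu\le\rho/4$ and $r\ge\Lambda(b/\rho)+1$. For GD it tends to $1$ whenever $r>1$.*

The weights may depend on the Gaussian features and change at every step. Even so, for small $\nu$ the shared classifier stays within a logarithmic factor of the best *unweighted* loss.

The logarithm cannot be improved. For static weights that are constant on each class, let $b_+$ and $b_-$ be the Euclidean norms of their restrictions to the positive and negative classes.

**Theorem 6.** *For every $c\in(0,1)$ there is $\chi_0$ with the following property. On the screening task with Gaussian features, run AMSGrad with positive static weights that are constant on each class. Suppose*
$$b_-\le\rho,\qquad \chi:=b_+/\rho\ge\chi_0,\qquad n_A\ge2n_C\ln\chi .$$
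*Then for every sufficiently small $\nu$, almost surely as $D\to\infty$,*
$$
\text{worst-group error}\ \longrightarrow\ \begin{cases}\delta,& r\le(1-c)\ln\chi,\\ 1,& r\ge(1+c)\ln\chi.\end{cases}
$$

For example, take $\rho=n^{-1/2}$. Then $\epsilon$ has the order of ERM's initial gradient on a nuisance coordinate. Class-balanced IW has $\chi=\frac12\sqrt{\kappa+1}$, and the hypotheses hold when $\kappa$ is large and $\delta\le1/2$. Its threshold is therefore $(\frac12+o(1))\ln\kappa$. By Theorem 5, ERM fails once $r$ exceeds an absolute constant. At $r\approx\frac14\ln\kappa$, the worst-group errors are $O(\ln\kappa/\kappa)$ for IW and $1$ for ERM.

The bound $\Lambda(1/\rho)$ for unrestricted weights is also asymptotically sharp. To see this, take $n_C=1$, $n_A=\lceil\ln^2(1/\rho)\rceil$ and $b_-=\rho$ in Theorem 6, and let $\rho\to0$.

The logarithm comes from coordinates that are nearly uncorrelated with the heavily weighted class. They keep a small normalizer and take large steps. They are useful for memorizing the other class and almost useless for memorizing the heavy one. Quantitatively, for a standard Gaussian $g$ and $\tau\to0$,
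$$\mathbb E\frac1{|g|+\tau}\sim\sqrt{\tfrac2\pi}\,\ln\frac1\tau,\qquad \mathbb E\frac{g^2}{|g|+\tau}\to\sqrt{\tfrac2\pi}.$$

## 6 Discussion

### 6.1 Other Optimizers and Future Directions

The mechanism behind Theorem 3 also operates in nonlinear models. Call a deterministic optimizer *scale-free* if it applies the same rule separately to each coordinate, and multiplying a coordinate's entire gradient sequence by a positive constant leaves its iterates unchanged. Adam, AdaGrad and AMSGrad are scale-free when $\epsilon=0$.

**Proposition 7.** *Let sample $i$ have any differentiable loss $L_i(w,v_i)$, where the parameter block $v_i$ is used only by that sample. Let $q_i\propto k_i$ for positive integers $k_i$. Under a scale-free optimizer, the iterates of $w$ equal those of ERM on $k_i$ copies of each sample, where every copy has its own block initialized at $v_i^{(0)}$.*

In this setting a weight acts as additional samples that must each be memorized separately. It remains open how the effect passes from linear to logarithmic as each feature is shared by more samples.

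### 6.2 Limitations

(i) The classification results concern linear models, full-batch training and the limit $t\to\infty$. We prove no rate in $t$.

(ii) In the Gaussian results, $D\to\infty$ with $n$ fixed. The thresholds require small $\nu$, and the lower-order term in $\Lambda$ is not optimized.

(iii) Our proofs use the running maximum in AMSGrad. We do not claim Theorems 3, 5 or 6 for plain Adam or AdaGrad. Without second-moment bias correction, the lower bound $1/2$ in Theorem 3 becomes $\sqrt{1-\beta_2}/2$.

## 7 Conclusion

The equivalence of GRW and ERM does not extend to all first-order methods. AMSGrad retains the importance weights up to a constant when memorization uses private features. With faint Gaussian features, their largest possible effect is logarithmic, and static class weights attain it.

## Appendix A. Related Work

**Weights at interpolation.** Sagawa et al. (2020) explained poor worst-group error through memorization by Gaussian noise features, and our split into shared and nuisance features follows theirs. Wang et al. (2022) recovered an effect of the weights using polynomially tailed losses. Kini et al. (2021) and Lu et al. (2022) rescaled the logits, and Lai & Muthukumar (2024) analyzed cost-sensitive interpolators sharply. Zhao & Thrampoulidis (2026) studied the benefit of reweighting early in training. Our results use the unmodified logistic loss at convergence.

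**Adaptive methods.** Wilson et al. (2017) used private features to show that adaptive methods can generalize worse than GD. Gunasekar et al. (2018) and Qian & Qian (2019) showed that AdaGrad's limit depends on its trajectory. These are the closest antecedents, and they do not quantify the effect of sample weights. For Adam, Zhang et al. (2024) proved an $\ell_\infty$-margin bias, while Gronich & Vardi (2026) found that the bias depends on the learning-rate schedule.

**Borrowed ideas.** The equivalence between private coordinates and squared slack is classical (see Freund & Schapire, 1999). Kingma & Ba (2015) noted Adam's scale invariance. Lemma 8 follows the dual view of margin maximization of Ji & Telgarsky (2021).

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Let $e_i=1-y_if(x_i)$ and $e_0=(q_1e_1-q_2e_2)/\Delta$. All three start at $1$, and the negative gradient is $(\Delta e_0,q_1e_1,-q_2e_2)$. While $H=(\Delta,q_1,q_2)$, one step gives
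$$e_1\leftarrow(1-\eta)e_1-\eta e_0,\qquad e_2\leftarrow(1-\eta)e_2+\eta e_0,\qquad e_0\leftarrow(1-\eta-\eta/\Delta)e_0 .$$
By induction all three stay in $[-1,1]$, so $H$ never changes. They tend to zero geometrically, and $\theta_1\to\eta\sum_te_0^{(t)}=\Delta/(1+\Delta)$.

Under ERM, $e_1=e_2=(1-\eta)^t$ and the first gradient coordinate is always zero. ∎

### B.2 Proofs for Subsection 5.1

Let $Z$ have columns $y_ix_i$ and rows $Z_j$. Define the margins $m_t=Z^\top\theta^{(t)}$ and
$$a_{t,i}=\frac{q_i^{(t)}}{1+e^{m_{t,i}}},\qquad \bar a_t=\beta\bar a_{t-1}+(1-\beta)a_t,\qquad\bar a_{-1}=0 .$$
Then $\nabla^{(t)}=-Za_t$. The functions
$$N_t(g)=\max_{t'\le t}\Big(\sum_{l\le t'}\omega_{t'l}\langle g,a_l\rangle^2\Big)^{1/2},\qquad N=\sup_tN_t,$$
are seminorms on $\mathbb R^n$. They satisfy $N(g)\le\|g\|_\infty$ and $N(g)\le\|g\|_2\sup_t\|q^{(t)}\|_2$. For AMSGrad, $H_j^{(t)}=\epsilon+N_t(Z_j)$, which increases to $H_j=\epsilon+N(Z_j)$. The margins obey
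$$m_{t+1}=m_t+K_t\bar a_t,\qquad m_0=0, \tag{2}$$
with $K_t=\eta_tZ^\top\operatorname{diag}(H^{(t)})^{-1}Z$.

**Lemma 8.** *Consider (2) under Assumption 1, for any matrices $K_t\to K\succ0$. Let $p^*$ minimize $\|p\|_K=(p^\top Kp)^{1/2}$ over the probability simplex, and let $\gamma=\|p^*\|_K$. Put $U_t=\sum_{l<t}a_l$ and $T_t=\|U_t\|_1$. Then $T_t\to\infty$, $U_t/T_t\to p^*$ and $m_t/T_t\to Kp^*\ge\gamma^2\mathbf 1$.*

*Proof.* We have $\sum_{l<t}\bar a_l=U_t-\frac\beta{1-\beta}\bar a_{t-1}$. If $T_t$ were bounded, $m_t$ would be bounded. Then $\|a_t\|_1$ would be bounded away from zero, a contradiction. Thus $T_t\to\infty$, and $K_t\to K$ gives
$$m_t=KU_t+o(T_t).$$

Let $u_t=\|U_t\|_K\ge\gamma T_t$ and $\mu_t=\max(0,\min_im_{t,i})$. Since $\min_im_{t,i}\le\langle p^*,m_t\rangle$, Cauchy–Schwarz gives $\mu_t\le(\gamma+o(1))u_t$.

Eventually all weights exceed some $q_*>0$. Then $\|a_t\|_1\ge q_*e^{-\mu_t}/2$. Also $\sum_ia_{t,i}(m_{t,i}-\mu_t)_+\le e^{-\mu_t}$, because $xe^{-x}\le1$. Hence $\langle a_t,m_t\rangle\le\|a_t\|_1(\mu_t+2/q_*)$, and
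$$u_{t+1}^2-u_t^2=2\langle a_t,KU_t\rangle+\|a_t\|_K^2\le2(\gamma+o(1))\,u_t\|a_t\|_1 .$$
It follows that $u_{t+1}-u_t\le(\gamma+o(1))\|a_t\|_1$. Summing gives $u_t/T_t\to\gamma$, so $U_t/T_t\to p^*$ by uniqueness of the minimizer. Optimality of $p^*$ gives $Kp^*\ge\gamma^2\mathbf1$, with equality on its support. ∎

**Proof of Theorem 2.** If $H_j=0$, the $j$-th gradient coordinate vanishes at every step. We may then replace $H_j^{(t)}$ by $1$ without changing the trajectory. After this replacement, $K_t\to K\succ0$ by linear independence.

Lemma 8 shows that all margins tend to infinity, and that
$$\theta^{(t)}/T_t\to\gamma^2\hat\theta,\qquad\text{where } \hat\theta=\operatorname{diag}(H)^{-1}Z\alpha,\quad\alpha=\eta_\infty p^*/\gamma^2 .$$
Here $Z^\top\hat\theta\ge\mathbf1$, with equality on the support of $\alpha\ge0$. These are the KKT conditions of the stated problem. On a replaced coordinate, $(Z\alpha)_j=0=\hat\theta_j$, so they also hold for the original $H$. ∎

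### B.3 Proofs for Subsection 5.2

**Proof of Theorem 3.** For GD, $G=\nu^2I$. For AMSGrad, the normalizer of the $i$-th private coordinate is $\nu(N(e_i)+\rho)$. Since $a_{0,i}=q_i/2$ and $0<a_{t,i}\le q_i$, we have $N(e_i)=h_iq_i$ with $h_i\in[\frac12,1]$. Hence
$$G^{-1}=\nu^{-1}\operatorname{diag}(h_iq_i+\rho).$$
When $G$ is diagonal, the optimal slack in (1) is $\xi_i=(1-y_i\langle w,s_i\rangle)_+$. Substituting it proves both claims. The bound on $H_j$ follows from $N\le\|\cdot\|_\infty$. ∎

On the screening task these convex objectives separate in $w_1$ and $w_2$. Their derivatives at zero show that $\hat w_1<0$. For GD, $\hat w_2$ has the sign of $n_C-n_B$. For AMSGrad with $\epsilon=0$, it has the sign of $\sum_{i\in C}h_iq_i-\sum_{i\in B}h_iq_i$. This gives the stated thresholds.

**Proof of Corollary 4.** Write $\pi_i=\pi(s_i,y_i)$. Compare $\hat w$ with $u$ in Theorem 3(ii), and use $\mathbf 1[m\le0]\le\phi(m)$:
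$$\frac1n\sum_i\pi_i\mathbf1[y_i\langle\hat w,s_i\rangle\le0]\le\frac2n\sum_i\pi_i\big(\phi(y_i\langle u,s_i\rangle)+\nu\|u\|_2^2\big).$$
The summands on the right are bounded by $2\Gamma(1+\|u\|_1)^2$, so Hoeffding's inequality controls that side.

Homogeneous halfspaces in $\mathbb R^k$ have VC dimension at most $k$. By contraction, their indicators multiplied by $\pi$ have Rademacher complexity $O(\Gamma\sqrt{k/n})$. The left side is therefore within $O(\Gamma\sqrt{(k+\ln(1/p))/n})$ of the test error, uniformly in $w$. A test point's private coordinate is never updated and contributes nothing. ∎

### B.4 Proofs for Subsection 5.3

#### B.4.1 Two Lemmas

For a seminorm $N$ and $g\sim\mathcal N(0,I_n)$, put $\psi=1/(N+\rho)$ and $M_N=\mathbb E[gg^\top\psi(g)]$. Let $\bar c=\sqrt{2/\pi}$.

**Lemma 9.** *If $N\le b\|\cdot\|_2$, then*
$$\frac{\mathbb E\psi}{\Lambda(b/\rho)-1}\,I\preceq M_N\preceq(\mathbb E\psi)\,I .$$

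*Proof.* Fix a unit vector $e$ and write $g=te+g'$ with $g'\perp e$.

*Upper bound.* The function $\psi$ is a positive mixture of indicators of symmetric convex sets. Marginals of log-concave functions are log-concave (Prékopa, 1973). So the Gaussian measure of the slice of such a set at height $t$ is even and log-concave, hence nonincreasing in $|t|$. Thus $\mathbb E[\psi\mid t]$ is nonincreasing in $|t|$, and its covariance with $t^2$ is nonpositive.

*Lower bound.* Fix $g'$ and define
$$F(t)=N(te+g')+\rho,\qquad I_0=\mathbb E_t\frac1{F(t)},\qquad I_2=\mathbb E_t\frac{t^2}{F(t)} .$$
It suffices to prove $I_0/I_2\le\Lambda(b/\rho)-1$. The function $F$ is Lipschitz with constant $b_e=N(e)\le b$. If $b_e=0$, the ratio is $1$. Otherwise put $L=\ln(1+b/\rho)$ and $\zeta=\frac14(L+1)^{-1/3}$.

*Case 1: $F(0)\le\zeta b_e$.* By the triangle inequality, $\{t:N(te+g')\le l\}$ has diameter at most $2l/b_e$. A centered interval has the largest Gaussian measure among intervals of its length. Therefore $N(te+g')$ stochastically dominates $b_e|t|$. Splitting the integral at $|t|=1$ gives
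$$I_0\le\mathbb E\frac1{b_e|t|+\rho}\le\frac{\bar c\,(L+1)}{b_e}.$$
Also $F(t)\le b_e(|t|+\zeta)$ and $t^2/(|t|+\zeta)\ge|t|-\zeta$, so $I_2\ge(\bar c-\zeta)/b_e$. Hence
$$I_0/I_2\le(L+1)(1+4\zeta)=L+1+(L+1)^{2/3}.$$

*Case 2: $F(0)>\zeta b_e$.* On $|t|\le\zeta/2$, $F$ varies by a factor of at most $3$. The Gaussian density divided by $F$ varies there by a factor of at most $4$. So the contribution of $|t|\le\zeta/4$ to $I_0$ is at most four times that of $\zeta/4\le|t|\le\zeta/2$. Thus
$$I_0\le5\,\mathbb E\frac{\mathbf1[|t|\ge\zeta/4]}{F(t)}\le\frac{80}{\zeta^2}I_2=1280(L+1)^{2/3}I_2 .$$
Both cases give the required bound. ∎

**Lemma 10.** *On the screening task, let $(\hat w,\hat\xi)$ minimize $\xi^\top\Pi\xi+\lambda_1w_1^2+\lambda_2w_2^2$ under the constraints of (1). Suppose $I\preceq\Pi\preceq\Lambda I$ and $\lambda_1,\lambda_2\ge0$. Then*
$$n_A(1+\hat w_1)_+^2+n_B(1+\hat w_2)_+^2\le\Lambda n_C+\frac{\lambda_1+\lambda_2}4 .$$

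*Proof.* Let $\|\cdot\|$ be the seminorm whose square is the objective, and let $\hat p=(\hat w,\hat\xi)$. The point $p'$ with $w=(-1,-1)$ and $\xi=2\cdot\mathbf1_C$ is feasible. Optimality gives $\langle\hat p,p'-\hat p\rangle\ge0$, which is equivalent to $\|\hat p-p'/2\|^2\le\|p'/2\|^2$.

The right side is at most $\Lambda n_C+(\lambda_1+\lambda_2)/4$. The left side is at least $\sum_{i\in A\cup B}\hat\xi_i^2$. The constraints on types $A$ and $B$ finish the proof. ∎

#### B.4.2 Proof of Theorem 5

The nuisance rows of $Z$ are $\sigma g_1,\dots,\sigma g_D$, with i.i.d. $g_j\sim\mathcal N(0,I_n)$. Their normalizers are $\sigma(N(g_j)+\rho)$. Hence
$$G=\nu\widehat M_N,\qquad \widehat M_N=\frac1D\sum_{j=1}^D\frac{g_jg_j^\top}{N(g_j)+\rho}.$$

Since $N$ depends on the features, we need uniform convergence. The seminorms bounded by $\|\cdot\|_2$ form a compact set in the sup distance $d$ on the unit sphere, by Arzelà–Ascoli. Replacing $N$ by $N'$ changes a summand by at most $\rho^{-2}d(N,N')\|g_j\|_2^3$ in operator norm. Finite nets and the strong law of large numbers give
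$$\sup_N\|\widehat M_N-M_N\|\to0\quad\text{almost surely.} \tag{3}$$
On this set, $c_0I\preceq M_N\preceq\rho^{-1}I$ for some $c_0=c_0(n,\rho)>0$. Lemma 9 and (3) therefore give the bound on the condition number.

Multiply (1) by $\lambda_{\max}(G)$, which is at most $2\nu/\rho$ for large $D$. The objective becomes $\xi^\top\Pi\xi+\sum_j\lambda_jw_j^2$, where
$$I\preceq\Pi\preceq\Lambda(b/\rho)I,\qquad 0\le\lambda_j\le4\nu/\rho .$$
Comparing with $w=u$ and $\xi_i=(1-y_i\langle u,s_i\rangle)_+$ proves the loss bound. Under the conditions stated for the screening task, Lemma 10 shows that $\hat w_2$ is negative and bounded away from zero.

It remains to control the nuisance part of a test prediction. It is a centered Gaussian with variance $\sigma^2\|\hat v\|_2^2$. Comparing with $(w,\xi)=(0,\mathbf1)$ in (1) gives
$$\sigma^2\|\hat v\|_2^2\le\frac{\sigma^2}{\epsilon}\hat\xi^\top G^{-1}\hat\xi\le\frac{\sigma n}{\rho\lambda_{\min}(G)}=O(1/D). \tag{4}$$
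The error on the positive class therefore tends to $1$.

For GD, $G/(\sigma^2D)\to I$ and $\sigma^2D\to0$. Lemma 10 applies with $\Lambda\to1$ and $\lambda_j\to0$. The test variance is at most $\sigma^2n/\lambda_{\min}(G)=O(1/D)$. ∎

#### B.4.3 Proof of Theorem 6

We have $\|q\|_2/\rho\le\chi+1$. For large $\chi$, Theorem 5 gives the case $r\ge(1+c)\ln\chi$. Lemma 10 and $n_A\ge2n_C\ln\chi$ show that $\hat w_1$ is negative and bounded away from zero.

Now let $r\le(1-c)\ln\chi$. By (4), it suffices to show that $\hat w_2$ has a positive limit as $D\to\infty$.

**Step 1: the limit over finitely many steps.** Let $Z_1,Z_2$ be the shared rows of $Z$. Then (2) holds with
$$K_t=\eta_t\Big(\sum_{j=1}^2\frac{Z_jZ_j^\top}{N_t(Z_j)+\epsilon}+\nu\widehat M_{N_t}\Big).$$
Both $N_0(Z_j)=|\langle Z_j,q\rangle|/2$ are positive. For $j=2$, this holds because type $C$ has total weight $b_+\sqrt{n_C}$, while type $B$ has total weight at most $\rho\sqrt{rn_C}$, which is smaller.

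Define a limiting recursion by replacing $\widehat M$ with $M$ and $\epsilon=\rho\nu/D$ with $0$ in this display. Call its vectors $a_t^\infty$. By (3) and induction, $a_t\to a_t^\infty$ for each fixed $t$. Permutation symmetry shows that $a_t^\infty$ is constant on each type. The matrices of the limiting recursion decrease to a positive definite matrix, so Lemma 8 shows that its loss tends to zero.

**Step 2: uniformity in time.** The matrices $K_t$ are nonincreasing, and $\|K_0\|\le c_1$ for a constant $c_1$ and all large $D$. Let $\mathcal L_t$ be the weighted loss. As a function of the margins, its Hessian has norm at most $e^{c_1}\mathcal L_t$ along step $t$. Therefore
$$\mathcal L_{t+1}\le\mathcal L_t-\langle a_t,K_t\bar a_t\rangle+\tfrac12c_1e^{c_1}\mathcal L_t\|\bar a_t\|_{K_t}^2 .$$
Put $c_2=\beta/(2(1-\beta))$. Since $a_t=(\bar a_t-\beta\bar a_{t-1})/(1-\beta)$ and $K_t\preceq K_{t-1}$,
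$$\langle a_t,K_t\bar a_t\rangle\ge(1+c_2)\|\bar a_t\|_{K_t}^2-c_2\|\bar a_{t-1}\|_{K_{t-1}}^2 .$$
Thus $E_t=\mathcal L_t+c_2\|\bar a_{t-1}\|_{K_{t-1}}^2$ never increases once it is below $2/(c_1e^{c_1})$.

In the limiting recursion $E_t\to0$. By Step 1, we can therefore choose a fixed time at which $E_t$ is as small as desired for all large $D$. It remains small afterwards, and $\|a_t\|_1\le\mathcal L_t\le E_t$. It follows that $\sup_t\|a_t-a_t^\infty\|_2\to0$.

Consequently the final seminorm converges to that of the limiting recursion, which we now denote by $N$. Put $M=M_N$ and $H_j=N(Z_j)\in(0,1]$. By strong convexity, the solution of (1) converges to the minimizer of
$$\xi^\top M^{-1}\xi+\nu(H_1w_1^2+H_2w_2^2) \tag{5}$$
under the same constraints.

**Step 3: the logarithmic ratio.** For each type $\tau$, let $e_\tau=\mathbf1_\tau/\sqrt{n_\tau}$ and $g_\tau=\langle g,e_\tau\rangle$. Write $M_{\tau\tau'}=e_\tau^\top Me_{\tau'}$ and $R=(g_A^2+g_B^2)^{1/2}$.

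The seminorm $N$ depends only on $(g_A,g_B,g_C)$. Moreover $b'=N(e_C)\in[b_+/2,b_+]$ and $N(g_Ae_A+g_Be_B)\le b_-R$. Hence
$$\big|N(g)-b'|g_C|\big|\le\rho R .$$

Cauchy–Schwarz gives $\mathbb E[g_B^2R]\le2$. Apply Jensen's inequality in $R$, under the probability measure with density $g_B^2$:
$$M_{BB}\ge\mathbb E\frac1{b'|g_C|+3\rho}\ge\frac{\bar c}{b'}\int_0^1\frac{1-t^2/2}{t+6/\chi}\,dt\ge\frac{\bar c}{b'}(\ln\chi-3).$$
In the other direction, $b'|g_C|\le N(g)+\rho R$ gives
$$b'M_{CC}\le\mathbb E|g_C|+\mathbb E\frac{|g_C|R}{1+(\chi|g_C|/2-R)_+}=\bar c+o(1).$$
The last step is dominated convergence, and the error depends only on $\chi$. For large $\chi_0$ we obtain
$$M_{BB}/M_{CC}\ge(1-c/2)\ln\chi\ge r+1. \tag{6}$$

**Step 4: the sign of $w_2$.** Constants in this step may depend on $n$ and $\rho$, but not on $\nu$.

The minimizer of (5) is unique, so $\xi$ has a constant value $\xi_\tau$ on each type. Comparison with $(0,\mathbf1)$ gives $\xi=O(1)$. Also $w=O(1)$, because $1-\xi_C\le w_2\le\xi_B-1$ and $w_1=\min(0,\xi_A-1)$.

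Let $\alpha=M^{-1}\xi\ge0$ be the KKT multipliers, and let $\alpha_\tau$ be their sum over type $\tau$. Stationarity gives
$$\alpha_A=-\nu H_1w_1=O(\nu),\qquad\alpha_C-\alpha_B=\nu H_2w_2=O(\nu),\qquad\xi_\tau=\sum_{\tau'}\frac{M_{\tau\tau'}\alpha_{\tau'}}{\sqrt{n_\tau n_{\tau'}}}.$$
Since $\xi_B+\xi_C\ge2$ and $M\preceq\rho^{-1}I$, we have $\|\alpha\|_1\ge\rho$. Thus $\alpha_B,\alpha_C\ge\rho/3$ for small $\nu$, and the constraints on types $B$ and $C$ are tight. Subtracting them, the terms containing $M_{BC}$ cancel up to $O(\nu)$:
$$2w_2=\xi_B-\xi_C=\frac{\alpha_BM_{CC}}{n_B}\Big(\frac{M_{BB}}{M_{CC}}-r\Big)+O(\nu).$$
By (6), this is at least $\rho c_0/(3n_B)-O(\nu)$, which is positive for small $\nu$. ∎

### B.5 Proof of Proposition 7

Suppose that up to step $t$ both runs have the same $w$, and every copy's block equals $v_i$. Then their gradients in $w$ agree. The gradient sequence of $v_i$ is $k_i$ times that of each copy's block. A scale-free optimizer therefore produces matching iterates at step $t+1$. ∎
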